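\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eff}[1]{\llbracket #1\rrbracket}
\newcommand{\bgs}{\beta^{\mathrm{gS}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf Group SLOPE -- a short proof of false discovery rate control}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Group SLOPE (gSLOPE) selects groups of predictors by penalizing the sorted $\ell_1$ norm of their weighted effects. Brzyski, Gossmann, Su and Bogdan \cite{BGSB} proved that it controls the group false discovery rate (gFDR) when different groups are orthogonal. We give a short, self-contained proof of their theorem, for arbitrary weights and group ranks. A single perturbation of the solution shows that the selected set maximizes a sum of test statistics minus a function of its cardinality. The independence needed for gFDR control is then immediate, and the statistics never have to be sorted. The same inequality yields a finite-sample risk bound. This recovers the asymptotic minimaxity of gSLOPE and extends it to slowly growing group ranks.
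\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
y=X\beta+z,\qquad z\sim\mathcal N(0,\sigma^2\mathbf I_n),
\end{equation}
where the $n\times p$ matrix $X$ and the noise level $\sigma>0$ are known. SLOPE \cite{SLOPE,SLOPE2} estimates $\beta$ by least squares with a sorted $\ell_1$ penalty. When the columns of $X$ are orthonormal and the tuning parameters are the critical values of Benjamini and Hochberg (BH, \cite{BH}), it controls the false discovery rate. The main theorem of \cite{BGSB} (Theorem 2.5 there) extends this guarantee to the selection of mutually orthogonal groups of columns, with arbitrary ranks and weights.

The proofs in \cite{SLOPE} and \cite{BGSB} rest on two deterministic facts. First, if there are $r$ discoveries, then each selected statistic exceeds the $r$th tuning parameter. Second, deleting a selected statistic together with the first tuning parameter gives a smaller SLOPE problem with exactly $r-1$ discoveries. Both facts are obtained by sorting the statistics and comparing partial sums. Unequal weights complicate this, because the solution need not be ordered like the data. Appendix D of \cite{BGSB} handles the difficulty in three propositions, a corollary and three lemmas, which contain five separate perturbation arguments. The same scheme is used in later work on sparse-group SLOPE \cite{FE} and stepdown SLOPE \cite{ZLLCS}. Kos and Bogdan \cite{KB} extended the partial-sum description of the support to general loss functions.

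A different description of the support is known in submodular optimization. Bach \cite{Bach10} obtained the sorted $\ell_1$ norm from the Lov\'asz extension of a concave function of cardinality, and showed that the support of its proximal operator is found by minimizing a set function. General separable losses are treated in \cite[Chapter 8]{Bach13}. A related penalized form of BH thresholding appears in \cite{ABDJ}.

In this article we observe that this description removes the difficulty from the gFDR proof. We derive it, in a quantitative form, from one use of the triangle inequality, without any submodular theory. Once all subsets are allowed to compete, the second fact above reduces to a triviality: changing the $i$th statistic adds the same amount to the score of every set containing $i$. We finish with the usual leave-one-out calculation from multiple testing (see e.g.\ \cite{BY,FZ}), as do \cite{SLOPE,BGSB}. The complete proof is in Section \ref{sec:control}. We also reprove the minimax theorem of \cite{BGSB}; the Appendix serves only this second result.

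\section{Group SLOPE with orthogonal groups}

\subsection{The optimization problem and group FDR}

Let $I_1,\ldots,I_m$ be a partition of $\{1,\ldots,p\}$. Write $X_{I_i}$ for the corresponding blocks of columns and $l_i\ge1$ for their ranks. Columns within a block may be linearly dependent. The vector of group effects of $b\in\mathbb R^p$ is
\[
\eff{b}:=\big(\|X_{I_1}b_{I_1}\|_2,\ldots,\|X_{I_m}b_{I_m}\|_2\big)^{\mathsf T}.
\]
For $\lambda_1\ge\ldots\ge\lambda_m\ge0$ and $c\in\mathbb R^m$ put $J_\lambda(c):=\sum_r\lambda_r|c|_{(r)}$, where $|c|_{(1)}\ge\ldots\ge|c|_{(m)}$ are the ordered absolute values. By the rearrangement inequality, $J_\lambda(c)$ is the maximum of $\sum_r\lambda_r|c_{\pi(r)}|$ over permutations $\pi$. Hence $J_\lambda$ is convex and satisfies the triangle inequality. Given $W=\operatorname{diag}(w_1,\ldots,w_m)$ with all $w_i>0$, a gSLOPE estimate is any
\begin{equation}\label{gslope}
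\bgs\in\operatorname*{arg\,min}_b\Big\{\frac12\|y-Xb\|_2^2+\sigma J_\lambda\big(W\eff{b}\big)\Big\}.
\end{equation}

\begin{definition}
Let $S:=\{i:\eff{\bgs}_i>0\}$ be the set of selected groups and $H_0:=\{i:\eff{\beta}_i=0\}$ the set of irrelevant groups, with $m_0:=|H_0|$. The group false discovery rate is
\[
gFDR:=\E\left[\frac{|S\cap H_0|}{\max\{|S|,1\}}\right].
\]
\end{definition}

\subsection{Control of gFDR}\label{sec:control}

Below, $F_{\chi_l}$ is the distribution function of the length $\chi_l$ of a standard normal vector in $\mathbb R^l$, and $\one_A$ is the indicator vector of a set $A$.

\begin{theorem}[{gFDR control, \cite[Theorem 2.5]{BGSB}}]\label{thm:fdr}
In model \eqref{model}, assume that $X_{I_i}^{\mathsf T}X_{I_j}=0$ for $i\ne j$. Fix $q\in(0,1)$ and positive weights $w_1,\ldots,w_m$, and let
\begin{equation}\label{lambda}
\lambda_r:=\max_{1\le j\le m}\frac1{w_j}F^{-1}_{\chi_{l_j}}\Big(1-\frac{qr}m\Big),\qquad r=1,\ldots,m.
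\end{equation}
Then all solutions of \eqref{gslope} have the same vector $\eff{\bgs}$, and $gFDR\le q\,m_0/m$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to lengths.}
Let $P_i$ be the orthogonal projection onto the column space of $X_{I_i}$, and let $t_i:=\|P_iy\|_2/(\sigma w_i)$. For $b\in\mathbb R^p$ put $u_i:=X_{I_i}b_{I_i}$ and $c_i:=w_i\|u_i\|_2/\sigma$. The $u_i$ are orthogonal, and $y^{\mathsf T}u_i\le\|P_iy\|_2\|u_i\|_2=\sigma^2t_ic_i$. So the objective in \eqref{gslope} is at least $\frac12\|y\|_2^2+\sigma^2f(c)$, where
\[
f(c):=\sum_{i=1}^m\Big(\frac{c_i^2}{2w_i^2}-t_ic_i\Big)+J_\lambda(c).
\]
For every $c\in[0,\infty)^m$ equality is attained by taking each $u_i$ in the direction of $P_iy$ (in any direction of the column space if $P_iy=0$). Being strictly convex and coercive, $f$ has a unique minimizer $c^*$ on $[0,\infty)^m$. Thus solutions of \eqref{gslope} exist, and each satisfies $W\eff{\bgs}=\sigma c^*$. This proves the first claim and shows that $S$ is the support of $c^*$.

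\medskip
\emph{Step 2: the selected set maximizes a score.}
For $A\subseteq\{1,\ldots,m\}$ define
\[
G(A):=\sum_{i\in A}t_i-\sum_{r=1}^{|A|}\lambda_r .
\]
For small $h>0$ the vector $c':=c^*-h\one_S+h\one_A$ is nonnegative. Subtracting $h\one_S$ lowers all positive entries of $c^*$ equally, so it lowers $J_\lambda$ by exactly $h\sum_{r\le|S|}\lambda_r$. By the triangle inequality, adding $h\one_A$ then raises $J_\lambda$ by at most $h\sum_{r\le|A|}\lambda_r$. Since $c^*$ vanishes outside $S$,
\[
0\le f(c')-f(c^*)\le h\Big(G(S)-G(A)-\sum_{i\in S\setminus A}\frac{c_i^*}{w_i^2}\Big)+O(h^2).
\]
Dividing by $h$ and letting $h\to0$ gives
\begin{equation}\label{key}
G(S)-G(A)\ \ge\ \sum_{i\in S\setminus A}\frac{c_i^*}{w_i^2}\qquad\text{for every }A.
\end{equation}
Hence $S$ maximizes $G$ and is contained in every other maximizer.

\medskip
\emph{Step 3: leaving one statistic out.}
Maximize $G$ over the sets containing $i$, and let $R_i\ge1$ be the least cardinality of a maximizer. The term $t_i$ is common to all these sets, so $R_i$ is a function of $(t_j)_{j\ne i}$ alone. If $i\in S$, then $R_i=|S|$ by Step 2. Taking $A=S\setminus\{i\}$ in \eqref{key}, we obtain
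\begin{equation}\label{loo}
i\in S\quad\Longrightarrow\quad |S|=R_i\quad\text{and}\quad t_i-\lambda_{R_i}\ge c_i^*/w_i^2>0 .
\end{equation}
The $t_i$ are independent, because the $P_i$ project the Gaussian vector $y$ onto orthogonal subspaces. So $t_i$ is independent of $R_i$. For $i\in H_0$ we have $w_it_i\sim\chi_{l_i}$, and \eqref{lambda} gives
\begin{equation}\label{tail}
\Prob(t_i>\lambda_r)\le qr/m,\qquad r=1,\ldots,m.
\end{equation}
Using \eqref{loo} and then conditioning on $R_i$,
\[
gFDR\le\sum_{i\in H_0}\E\left[\frac{\one\{t_i>\lambda_{R_i}\}}{R_i}\right]
\le\sum_{i\in H_0}\E\left[\frac{qR_i/m}{R_i}\right]=\frac{qm_0}m.\qedhere
\]
\end{proof}

\begin{remark}
Step 1 is the reduction of \cite[Appendix C]{BGSB}, with the Cauchy--Schwarz inequality in place of Lagrange multipliers. The partial-sum inequalities of \cite[Lemma D.5]{BGSB} correspond to the cases of \eqref{key} in which $A$ indexes the largest statistics. To reach them, that proof must first show that $S$ itself has this form. Allowing an arbitrary $A$ removes this preliminary, as well as the later comparison with a second SLOPE problem.
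\end{remark}

\subsection{The accuracy of estimation}

The proof above used only the positivity of $c_i^*$ in \eqref{loo}. The full inequality also bounds the size of a false discovery, which leads to the following result. Here $\|\cdot\|_0$ counts nonzero entries.

\begin{theorem}\label{thm:risk}
In model \eqref{model}, assume that $X_{I_i}^{\mathsf T}X_{I_j}=0$ for $i\ne j$ and that all ranks $l_i$ are at most an integer $l$. Fix $q\in(0,1)$, and let $w_i=1$ and $\lambda_r=F_{\chi_l}^{-1}(1-qr/m)$. Then for $1\le k\le m$
\begin{equation}\label{risk}
\sup_{\|\eff{\beta}\|_0\le k}\E\big\|\eff{\bgs}-\eff{\beta}\big\|_2^2
\le\sigma^2k\Big(\sqrt{2\log\frac{em}{qk}}+2\sqrt l\Big)^2+\sigma^2\frac{ql(k+1)}{(1-q)^2}.
\end{equation}
If $k/m\to0$ and $l=o(\log(m/k))$, then the left-hand side of \eqref{risk} and the minimax risk
\[
\inf_{\widehat\beta}\sup_{\|\eff{\beta}\|_0\le k}\E\big\|\eff{\widehat\beta}-\eff{\beta}\big\|_2^2
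\]
over all measurable estimators are both $(1+o(1))\,2\sigma^2k\log(m/k)$.
\end{theorem}

For fixed $l$ the asymptotic statement is Theorem 2.6 of \cite{BGSB}, which builds on the theorem of Su and Cand\`es \cite{SC} for SLOPE. Our proof, given in Appendix \ref{app}, follows these papers in its treatment of the relevant groups. For the irrelevant groups, their analysis of order statistics is replaced by \eqref{loo} and a recursion for the expected number of discoveries.

\section{Discussion}

Both guarantees for gSLOPE with orthogonal groups come from the deterministic inequality \eqref{key}. It also explains why unequal weights are harmless. Once the statistics $t_i$ are formed, the weights appear only in the quadratic part of $f$, whose derivative vanishes at zero. They then affect the size of the estimates but not the selected set.

In Theorem \ref{thm:fdr}, normality was used only to ensure that each null statistic satisfies \eqref{tail} and is independent of the vector of the remaining statistics. The conclusion therefore holds for any noise distribution and any nonnegative, nonincreasing tuning sequence with these two properties. The argument does not cover nonorthogonal groups, where Step 1 fails. Nor does it cover the relaxed sequence $\lambda^{mean}$ of \cite{BGSB}, for which \eqref{tail} holds only on average over the groups.

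\begin{thebibliography}{99}

\bibitem{ABDJ} Abramovich F., Benjamini Y., Donoho D.~L. and Johnstone I.~M. Adapting to unknown sparsity by controlling the false discovery rate. \emph{Annals of Statistics}, 34(2):584--653, 2006.

\bibitem{Bach10} Bach F. Structured sparsity-inducing norms through submodular functions. \emph{arXiv:1008.4220}, 2010.

\bibitem{Bach13} Bach F. Learning with submodular functions: a convex optimization perspective. \emph{Foundations and Trends in Machine Learning}, 6(2--3):145--373, 2013.

\bibitem{BH} Benjamini Y. and Hochberg Y. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B}, 57(1):289--300, 1995.

\bibitem{BY} Benjamini Y. and Yekutieli D. The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics}, 29(4):1165--1188, 2001.

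\bibitem{SLOPE2} Bogdan M., van den Berg E., Sabatti C., Su W. and Cand\`es E.~J. SLOPE -- adaptive variable selection via convex optimization. \emph{Annals of Applied Statistics}, 9(3):1103--1140, 2015.

\bibitem{SLOPE} Bogdan M., van den Berg E., Su W. and Cand\`es E.~J. Statistical estimation and testing via the sorted $\ell_1$ norm. \emph{arXiv:1310.1969}, 2013.

\bibitem{BLM} Boucheron S., Lugosi G. and Massart P. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BGSB} Brzyski D., Gossmann A., Su W. and Bogdan M. Group SLOPE -- adaptive selection of groups of predictors. \emph{arXiv:1610.04960}, 2016.

\bibitem{FZ} Ferreira J.~A. and Zwinderman A.~H. On the Benjamini--Hochberg method. \emph{Annals of Statistics}, 34(4):1827--1849, 2006.

\bibitem{FE} Feser F. and Evangelou M. Sparse-group SLOPE: adaptive bi-level selection with FDR-control. \emph{arXiv:2305.09467}, 2023.

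\bibitem{FR} Finner H. and Roters M. Multiple hypotheses testing and expected number of type I errors. \emph{Annals of Statistics}, 30(1):220--238, 2002.

\bibitem{J} Johnstone I.~M. \emph{Gaussian Estimation: Sequence and Wavelet Models}. Book draft, 2019.

\bibitem{KB} Kos M. and Bogdan M. On the asymptotic properties of SLOPE. \emph{arXiv:1908.08791}, 2019.

\bibitem{SC} Su W. and Cand\`es E.~J. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Annals of Statistics}, 44(3):1038--1068, 2016.

\bibitem{ZLLCS} Zhang X., Liang J., Liu X., Chen H. and Song B. Beyond false discovery rate: a stepdown group SLOPE approach for grouped variable selection. \emph{arXiv:2603.00955}, 2026.

\end{thebibliography}

\appendix
\section{Risk bound and minimaxity of gSLOPE}\label{app}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
By scaling we may take $\sigma=1$. We keep the notation of Section \ref{sec:control}, noting that \eqref{key} and \eqref{loo} hold for any nonnegative, nonincreasing $\lambda$. Now $\eff{\bgs}=c^*$, and \eqref{loo} gives
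\begin{equation}\label{soft}
0\le c_i^*\le(t_i-\lambda_{R_i})_+\le t_i\qquad\text{for every }i.
\end{equation}
Let $\mu:=\eff{\beta}$ and let $K$ be a set of $k$ indices containing its support.

\medskip
\emph{Groups outside $K$.}
For $i\notin K$ the variable $t_i\sim\chi_{l_i}$ is stochastically dominated by $\chi_l$, so it satisfies \eqref{tail}. It is also independent of $R_i$. By \eqref{soft} and Lemmas \ref{lem:chi} and \ref{lem:count} below,
\begin{equation}\label{off}
\sum_{i\notin K}\E(c_i^*)^2\le\sum_{i\notin K}l\,\frac{q\,\E R_i}m\le\frac{ql(k+1)}{(1-q)^2}.
\end{equation}

\emph{Groups in $K$.}
Let $v$ equal $t-c^*$ on $K$ and zero elsewhere. It is nonnegative by \eqref{soft}, so for $h>0$
\[
0\le f(c^*+hv)-f(c^*)\le h\big(J_\lambda(v)-\|v\|_2^2\big)+O(h^2).
\]
Put $L:=(\sum_{r\le k}\lambda_r^2)^{1/2}$. As $v$ has at most $k$ nonzero entries, $\|v\|_2^2\le J_\lambda(v)\le L\|v\|_2$, and so $\|v\|_2\le L$. The Gaussian concentration inequality $\Prob(\chi_l\ge\sqrt l+x)\le e^{-x^2/2}$ for $x>0$ \cite[Theorem 5.6]{BLM} shows that $\lambda_r\le\sqrt l+\sqrt{2\log(m/(qr))}$. Together with $k!\ge(k/e)^k$, this yields
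\[
L\le\sqrt{kl}+\sqrt{2k\log(em/(qk))}.
\]
Finally, $|t_i-\mu_i|\le\|P_iz\|_2$ and $\E\|P_iz\|_2^2\le l$. Minkowski's inequality therefore gives
\[
\sum_{i\in K}\E(c_i^*-\mu_i)^2\le\big(L+\sqrt{kl}\big)^2.
\]
Adding \eqref{off} proves \eqref{risk}. In the stated asymptotic regime its right-hand side is $(1+o(1))\,2k\log(m/k)$.

\medskip
\emph{The lower bound.}
We use the standard prior with one spike per block (see \cite[Chapter 8]{J}). Choose a unit vector $e_i$ in the column space of each $X_{I_i}$, and restrict attention to $X_{I_i}\beta_{I_i}=\mu_ie_i$ with $\mu_i\ge0$. Then $\eff{\beta}=\mu$, and the independent variables $x_i:=e_i^{\mathsf T}y\sim\mathcal N(\mu_i,1)$ are sufficient for $\mu$. Fix $\varepsilon\in(0,1)$, and put $N:=\lfloor m/k\rfloor$ and $\tau:=(1-\varepsilon)\sqrt{2\log N}$. In each of $k$ disjoint blocks of $N$ indices, independently, set one uniformly chosen $\mu_i$ to $\tau$. Set all other entries to zero.

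Within a block the posterior mean of $\mu_i$ is $\tau\rho_i$, where $\rho_i=e^{\tau x_i}/\sum_je^{\tau x_j}$ and $j$ runs over the block. Let $s$ be the true position of the spike. Then $x_s-\tau$ is standard normal, while the maximum $M$ of the other $N-1$ observations satisfies $M/\sqrt{2\log N}\to1$ in probability. Hence $\rho_s\le e^{\tau(x_s-M)}\to0$ in probability. The Bayes risk, and thus the minimax risk, is at least
\[
k\tau^2\,\E(1-\rho_s)^2=(1+o(1))(1-\varepsilon)^2\,2k\log(m/k).
\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

It remains to prove the two lemmas used in \eqref{off}.

\begin{lemma}\label{lem:chi}
For $a>0$ we have $\E(\chi_l-a)_+^2\le l\,\Prob(\chi_l>a)$.
\end{lemma}

\begin{proof}
The density $g$ of $\chi_l$ satisfies $xg(x)=(l-1)g(x)/x-g'(x)$. Integration by parts gives
\[
\E(\chi_l-a)_+^2\le\int_a^\infty(x-a)\,xg(x)\,dx
=\int_a^\infty\Big((l-1)\frac{x-a}x+1\Big)g(x)\,dx\le l\,\Prob(\chi_l>a).\qedhere
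\]
\end{proof}

The second lemma is a SLOPE counterpart of results of Finner and Roters \cite{FR} on the expected number of false rejections of BH. We regard $S$ and $R_i$ as functions of an arbitrary $t\in[0,\infty)^m$. Call a random vector $t\in[0,\infty)^m$ \emph{of type $j$} if its coordinates are independent and all but at most $j$ of them satisfy \eqref{tail}.

\begin{lemma}\label{lem:count}
If $t$ is of type $k$, then $\E R_i\le(k+1)/(1-q)^2$ for every $i$.
\end{lemma}

\begin{proof}
For each integer $j\ge0$, let $a_j\le m$ be the supremum of $\E|S(t)|$ over vectors of type $j$. Given such a $t$, replace $t_i$ by $\lambda_1+1$ to obtain a vector $t'$ of type $j+1$. For $t'$, adding $i$ to a set strictly increases its score, so $i\in S(t')$. By \eqref{loo}, $R_i(t)=R_i(t')=|S(t')|$, and hence
\[
\E R_i(t)\le a_{j+1}.
\]
For each coordinate of $t$ that satisfies \eqref{tail}, it follows that
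\[
\Prob(i\in S)\le\Prob(t_i>\lambda_{R_i})\le qa_{j+1}/m.
\]
Summing over $i$ gives $a_j\le j+qa_{j+1}$. Since $(a_j)$ is bounded, iteration shows that for $j\ge1$
\[
a_j\le\sum_{s\ge0}q^s(j+s)=\frac j{1-q}+\frac q{(1-q)^2}\le\frac j{(1-q)^2}.
\]
Taking $j=k+1$ completes the proof.
\end{proof}

\end{document}
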